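# The Sharp Transmission Cost of Pointwise Maximal Leakage in Multi-robot Rendezvous given Independent Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmitting less often is known to improve the privacy of a particular rendezvous algorithm. We prove a converse that holds for every protocol. The initial positions are independent with public densities, all messages are overheard, public randomness is available, and silence costs nothing. Any protocol whose pointwise maximal leakage (PML) is at most $\varepsilon$ can then be reproduced exactly by one in which each robot transmits at most once, and does so with probability at most
$$\Lambda(\varepsilon)=(e^\varepsilon-1)\log\frac1{1-e^{-\varepsilon}}.$$
For every $\varepsilon>0$, this value is optimal in the worst case over tasks and network sizes. For every task, the least number of packets per robot and the least average capped leakage agree up to a logarithmic factor. We also show that $N$ identically distributed robots in the plane can meet exactly at the time-optimal point with fewer than ten packets in expectation and $(O(\log N/N),10/N)$-PML privacy. The failure probability of this protocol is optimal within a factor of five. Its number of silent slots is not optimized.

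**Keywords:** Privacy, Robot rendezvous, Random scheduling, Pointwise maximal leakage, Interactive protocols

## 1. Introduction

Robots that wish to meet must exchange information about where they are, and an eavesdropper can use that information too. Designers therefore face two budgets, one for privacy and one for communication. Liu, Kawano and Cao (2025a) asked whether the second can serve the first. They let each robot send a noisy position with a tunable probability, and showed that lowering this probability improves their PML guarantee.

Their result concerns one algorithm and one direction. It leaves open whether scheduling is a minor supplement to noise, or whether it can replace noise altogether. This paper shows that, when leakage is small, state-dependent scheduling can replace every other mechanism at the cost of logarithmic factors. We determine the exact worst-case cost in transmissions.

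### 1.1 Literature Review

Private consensus is usually obtained by adding noise (Mo and Murray, 2017; Nozari et al., 2017). PML was introduced by Saeidian et al. (2023) to account for an adversary's prior. Grosse et al. (2023) optimize single releases under PML, and Liu, Kawano and Cao (2025b) characterize Gaussian mechanisms.

A single locally differentially private release can be compressed by rejection sampling (Bassily and Smith, 2015; Feldman and Talwar, 2021). Interactive protocols are harder to compress (Barak et al., 2010). When all bits are charged, compression to the information cost can lose a factor nearly linear in the number of parties (Kol et al., 2017). We instead count packets and allow free silence, as is usual in event-triggered control.

For one robot with a fixed state, the acceptance rule used below is the optimal causal coupling of Beiglböck and Zona (2025, Section 3), who give horizon-free bounds for it. Related rules appear in speculative decoding (Sun et al., 2025). We claim no novelty for this coupling. Its optimality among causal couplings does not imply our lower bound, because a competing protocol may look ahead and backtrack.

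Minimum-time rendezvous is an LP-type problem (Notarstefano and Bullo, 2011). The sampling method of Clarkson (1995) solves such problems from $O(\log N)$ revealed constraints in fixed dimension. For a scalar maximum, a descending clock reveals only the winner's value; see Milgrom and Segal (2020) and, for consensus, Yu et al. (2026). Our polling rule extends this idea to several dimensions. Its analysis adapts the certificate argument of Blum and Impagliazzo (1987) and the sampling arguments of Gärtner and Welzl (2001) and Calafiore and Campi (2006).

### 1.2 Contribution

All results assume independent priors and the public slotted channel of Section 2.

1. Every $(\varepsilon,\delta)$-PML private protocol can be reproduced exactly by scheduling alone. The bound on the transmission probability depends on neither the number of robots nor the number of rounds (Theorem 3.2).
2. For $\delta=0$ and every $\varepsilon>0$, this bound cannot be improved by any protocol on a suitably constructed task with many robots (Theorem 3.3). This lower bound is the main technical result.
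3. For a class of convex minimax problems, exact rendezvous needs an expected number of packets that is bounded independently of $N$ (Theorem 3.6). For minimum-time rendezvous in fixed dimension, the packet count and the privacy failure probability are of optimal order (Theorem 3.7).

### 1.3 Organization

Section 2 describes the model. Section 3 states the results, Section 4 evaluates the bounds, and Section 5 concludes. The proofs are in the appendices.

### 1.4 Notation

The robots form the set $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. We write $[q]=\{1,\dots,q\}$ and $a_+=\max\{a,0\}$. The list $X=(X_1,\dots,X_N)$ with its $i$th entry removed is $X_{-i}$. Logarithms are natural, and $0\log(1/0)=0$.

## 2. Problem Formulation

### 2.1 Rendezvous Protocols

Robot $i$ obeys $x_i(k+1)=x_i(k)+u_i(k)$ in $\mathbb R^n$. The initial positions $X_i=x_i(0)$ are independent, and each has a public prior $\nu_i$ with a density. Planar Gaussian priors are the main example.

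A *protocol* produces a public *record* $h_k=(m_1,\dots,m_k)$, $k=1,2,\dots$, with entries in a standard Borel space. The record $h_{k-1}$ determines the owner of slot $k$.

- If robot $i$ owns the slot, it draws $m_k$ from a kernel $K(\cdot\mid h_{k-1},X_i)$. A special value $\varnothing$ denotes silence. Any other value is a *packet*.
- If the slot is public, $m_k$ is drawn from a kernel that depends only on $h_{k-1}$. Such slots represent a shared seed and need no transmission.

Each control $u_i$ is a function of $X_i$ and the current record. The adversary sees the whole record, including the public slots.

The model allows nonlinear and adaptive rules and infinitely many rounds. It contains the algorithm of Liu, Kawano and Cao (2025a). On a connected graph, each slot is made long enough to flood one packet. Relayed copies reveal nothing further and are not counted.

A *rendezvous protocol* is one in which all $x_i(k)$ converge almost surely to a common point $Y$. Let $\nu_{i,k}$ be the posterior of $X_i$ given $h_k$.

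**Lemma 2.1.** *For every $k\le\infty$, the positions $X_1,\dots,X_N$ are independent given $h_k$. Each slot changes only its owner's posterior. In a rendezvous protocol, $Y$ is almost surely a function of $h_\infty$.*

### 2.2 Random Scheduling

Let $\lambda_i$ be the probability that robot $i$ ever transmits.

**Definition 2.2.** A *scheduling protocol* is one in which each robot transmits at most once, and its packet is $X_i$. A protocol $\Pi'$ *reproduces* $\Pi$ if a sequence computed causally from the record of $\Pi'$ has, jointly with $X$, the same law as the record of $\Pi$.

A scheduling protocol adds no noise to any packet, and it sends $\sum_i\lambda_i$ packets in expectation. If $\Pi'$ reproduces $\Pi$, the robots can apply the controls of $\Pi$ to the computed sequence. Their trajectories then have the same law as under $\Pi$, so accuracy and convergence rate are unchanged.

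### 2.3 Pointwise Maximal Leakage

The PML of robot $i$ after slot $k$ is
$$\ell_i(k)=\log\operatorname*{ess\,sup}\frac{d\nu_{i,k}}{d\nu_i},$$
with $\ell_i(k)=\infty$ if the posterior is not absolutely continuous with respect to $\nu_i$.

**Definition 2.3.** A protocol is *$(\varepsilon,\delta)$-PML private* for robot $i$ if $\mathbb P[\ell_i(k)\le\varepsilon]\ge1-\delta$ for every $k$. It is *uniformly* so if $\mathbb P[\sup_k\ell_i(k)\le\varepsilon]\ge1-\delta$. The *capped leakage* of robot $i$ is
$$\kappa_i=\sup_k\mathbb E\big[1-e^{-\ell_i(k)}\big].$$

The first notion is that of Liu, Kawano and Cao (2025a), and it implies $\kappa_i\le\varepsilon+\delta$. Conversely, Markov's inequality gives $(\varepsilon,\kappa_i/(1-e^{-\varepsilon}))$-PML privacy for every $\varepsilon>0$.

**Problem 2.4.**

- How rarely can the robots transmit while achieving everything that a private protocol achieves?
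- Can scheduling give strong privacy with no error in the meeting point?

## 3. Main Results

### 3.1 Privacy Analysis

We begin with the easy direction. It needs an argument because silence can itself be informative.

**Proposition 3.1.** *Every protocol satisfies $\kappa_i\le2\lambda_i$. For every $\varepsilon>0$, it is uniformly $(\varepsilon,\lambda_i/(1-e^{-\varepsilon}))$-PML private for robot $i$.*

For the converse, fix a protocol $\Pi$. In a slot $k$ owned by robot $i$, write $K_x=K(\cdot\mid h_{k-1},x)$ and let
$$\bar K=\int K_x\,\nu_{i,k-1}(dx)$$
be the adversary's prediction of the message under $\Pi$. Let $\rho(x,m)$ be a jointly measurable density of the absolutely continuous part of $K_x$ with respect to $\bar K$. We set $\rho=\infty$ on a $\bar K$-null set carrying the singular part.

---

**Algorithm 1. Reproducing $\Pi$ by scheduling**

Start with an empty sequence $h$ and with $z_i=1$ for all $i$. Copy the public slots of $\Pi$. For a slot owned by robot $i$, define
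$$\omega(dm)=\min\{z_i,\rho(X_i,m)\}\,\bar K(dm)$$
and proceed as follows.

1. If robot $i$ has not transmitted, draw $m\sim\bar K$ publicly. The robot stays silent with probability $\min\{1,\rho(X_i,m)/z_i\}$. Otherwise it transmits $X_i$.
2. If robot $i$ has transmitted, now or earlier, draw $m$ publicly from the normalized measure $K_{X_i}-\omega$. This replaces any draw from step 1.
3. Append $m$ to $h$, and set $z_i\leftarrow\min\{1,z_i/\rho(X_i,m)\}$.

---

The number $z_i$ is a function of $X_i$ and $h$, so everyone can compute it once $X_i$ has been sent. Define
$$\Lambda(\varepsilon,\delta)=\delta+(e^\varepsilon-1+\delta)\log\frac{e^\varepsilon}{e^\varepsilon-1+\delta},\qquad\Lambda(\varepsilon)=\Lambda(\varepsilon,0).$$

**Theorem 3.2.** *Algorithm 1 is a scheduling protocol $\Pi'$ that reproduces $\Pi$. For each robot $i$, the following hold.*

*(i) $\lambda_i(\Pi')\le\kappa_i\log(e/\kappa_i)$, where $\kappa_i=\kappa_i(\Pi)$.*

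*(ii) If $\Pi$ is $(\varepsilon,\delta)$-PML private for robot $i$, then $\lambda_i(\Pi')\le\Lambda(\varepsilon,\delta)$.*

*(iii) If moreover $\delta=0$ and $\varepsilon>0$, then $\Pi'$ is uniformly $(\varepsilon',2\Lambda)$-PML private for robot $i$, where $\Lambda=\Lambda(\varepsilon)$ and $\varepsilon'=-\log\big(1-\Lambda\log(e/\Lambda)\big)$.*

As $\varepsilon\to0$, we have $\Lambda(\varepsilon)\sim\varepsilon\log(1/\varepsilon)$ and $\varepsilon'\sim\varepsilon\log^2(1/\varepsilon)$. The conversion therefore keeps both privacy parameters small. It does not preserve $\delta=0$, since a robot that transmits is fully revealed.

If each robot owns at most one slot, the proof gives the smaller bound $1-e^{-\varepsilon}$ for $\delta=0$. One might hope to reach this bound in general by proposing many rounds at once. The next theorem rules out this and every other improvement.

**Theorem 3.3.** *Let $\varepsilon,\eta>0$. For all sufficiently large $N$ and any independent priors with densities, there is a bounded payoff $J(X,Y)$ with the following properties.*

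*(i) Some rendezvous protocol is $(\varepsilon,0)$-PML private for every robot and attains $\mathbb EJ\ge\Lambda(\varepsilon)-\eta$.*

*(ii) Every rendezvous protocol, private or not, satisfies*
$$\mathbb EJ\le\frac1N\sum_{i=1}^N\lambda_i+\eta.$$

Thus $\Lambda(\varepsilon)$ is exactly the worst-case number of packets per robot needed to match an $(\varepsilon,0)$-PML private protocol. The competitor in (ii) may use any number of slots and arbitrarily large packets, and it need only match one expected payoff. The payoff is constructed for the proof and is not a travel cost.

A *task* is any attainable set of joint laws of $(X,Y)$, such as all laws meeting an accuracy requirement. Among protocols that perform the task, let $\kappa^*$ be the infimum of $N^{-1}\sum_i\kappa_i$. Let $\lambda^*$ be the infimum of the expected number of packets divided by $N$.

**Corollary 3.4.** *Every task satisfies*
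$$\tfrac12\kappa^*\le\lambda^*\le\kappa^*\log(e/\kappa^*).$$
*As $\kappa^*\to0$, the upper bound cannot be multiplied by a constant smaller than one.*

*Proof.* The lower bound follows from Proposition 3.1. The upper bound follows from Theorem 3.2(i), since $t\log(e/t)$ is increasing and concave on $[0,1]$. For the last claim, take the task $\mathbb EJ\ge\Lambda(\varepsilon)-\eta$ with $\eta=\varepsilon^2$. It has $\kappa^*\le\varepsilon$ and $\lambda^*\ge\Lambda(\varepsilon)-2\varepsilon^2$. ∎

**Remark 3.5.** The schedule must be allowed to depend on the state. Divide the space into $r$ equally likely cells, and let a robot name a uniformly random cell that does not contain it. The leakage $\log\frac r{r-1}$ is arbitrarily small. Under a state-independent schedule, a robot that never transmits lies in the named cell with probability $1/r$. Exact reproduction by such a schedule therefore forces $\lambda_i=1$.

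### 3.2 Rendezvous Analysis

We now show that small leakage is compatible with an exactly optimal meeting point. Let $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be continuous, with $\phi(x,\cdot)$ strictly convex and coercive. Assume that each set $\{x:\phi(x,y)=w\}$ has Lebesgue measure zero. Define
$$Y^*=\arg\min_y\max_i\phi(X_i,y),\qquad D=n+1.$$
For $\phi(x,y)=|x-y|^2$, the point $Y^*$ is the center of the smallest enclosing ball. Robots with a common speed limit can all reach this point soonest.

The *value* of a finite family of functions is the minimum of their pointwise maximum. A *basis* is an inclusion-minimal subfamily with the same value. To *poll* a set is to give each robot one slot, in which it transmits if and only if its initial position lies in that set.

Let $\bar\nu=N^{-1}\sum_i\nu_i$ and fix $\beta>0$. Partition $\mathbb R^n$ into a set $C_0$ with $\bar\nu(C_0)\le\beta$ and finitely many *cells* of equal $\bar\nu$-mass and diameter at most $\beta$. Such a partition is obtained by covering most of the mass with small cubes, cutting each cube into pieces of a common tiny mass, and moving the leftovers to $C_0$.

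---

**Algorithm 2. Exact rendezvous by polling**

1. Poll $C_0$.
2. Form the family consisting of $\phi(X_j,\cdot)$ for each revealed position, and $\max_{x\in\overline C}\phi(x,\cdot)$ for each unpolled cell $C$. Choose a basis by a fixed rule that ignores the robots' labels.
3. If the basis contains cell functions, poll those cells and return to step 2.
4. Otherwise, move to the minimax point of the revealed positions.

---

**Theorem 3.6.** *Algorithm 2 terminates and gives $Y=Y^*$. For every $\eta>0$ and all sufficiently small $\beta$, the following hold.*

*(i) The expected number of packets is at most $4D^2+\eta$.*

*(ii) If the priors are identical, the expected number of packets is at most $D^2+\eta$.*

*(iii) Suppose that the priors are identical, $N>D+1$, and*
$$b_N:=\frac{(D+1)(D+2)\log N}{N-D-1}<1.$$
*Then the protocol is uniformly $\big(-\log(1-b_N),\,(D^2+1)/N\big)$-PML private for every robot.*

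**Theorem 3.7.** *Let $\phi(x,y)=|x-y|^2$. Every protocol with $Y=Y^*$ almost surely satisfies $\sum_i\lambda_i\ge2$. If it is $(\varepsilon_i,\delta_i)$-PML private for each robot $i$, with all $\varepsilon_i$ finite, then $\sum_i\delta_i\ge2$.*

**Remark 3.8.** The choice of meeting point is decisive. If $Y$ is the exact average, Lemma 2.1 makes a sum of conditionally independent variables constant. Every final posterior is then a point mass, and $\delta_i=1$ for every finite $\varepsilon_i$. For the time-optimal point with identical planar priors and large $N$, the best common $\delta$ lies between $2/N$ and $10/N$, even with $\varepsilon=O(\log N/N)$.

## 4. Numerical Illustration

The following values are evaluations of the formulas above. No simulation is involved.

| $\varepsilon$ | 0.001 | 0.01 | 0.1 | 1 |
|---|---|---|---|---|
| One slot per robot, $1-e^{-\varepsilon}$ | 0.0010 | 0.0100 | 0.095 | 0.632 |
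| Any protocol, $\Lambda(\varepsilon)$ | 0.0069 | 0.0463 | 0.247 | 0.788 |

For example, any $(0.01,0)$-PML private protocol can be run with each robot completely silent with probability above $95\%$. The bound says little when $\varepsilon$ is large: $\Lambda(5,0.015)\approx0.997$.

For $N=1000$ identically distributed robots in the plane, Algorithm 2 reaches the time-optimal point with fewer than ten packets in expectation and $(0.15,0.01)$-PML privacy. By comparison, a full-rank Gaussian release of a planar Gaussian position requires $\varepsilon>\log(1/\delta)$ (Liu, Kawano and Cao, 2025b, Corollary 3.4). At $\delta=0.01$, this means $\varepsilon>4.6$.

## 5. Conclusion

For independent priors and a fully observed slotted channel, small leakage and rare transmission are equivalent up to a logarithm. The worst-case transmission cost of $(\varepsilon,0)$-PML privacy is exactly $\Lambda(\varepsilon)$. Scheduling also gives exact minimum-time rendezvous with a bounded expected number of packets.

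We have not shown that $\Lambda(\varepsilon,\delta)$ is sharp for $\delta>0$, and we have not treated correlated priors. Algorithm 1 uses no more robot slots than the protocol it reproduces. Algorithm 2 may use many silent slots, and its best trade-off with delay remains open.

## Appendix A. Proofs of Lemma 2.1 and Proposition 3.1

**Proof of Lemma 2.1.** Suppose that the positions are independent given $h_{k-1}$, and that robot $i$ owns slot $k$. Then $(X_i,m_k)$ is conditionally independent of $X_{-i}$. Conditioning on $m_k$ therefore preserves independence and changes only the posterior of $X_i$. Public slots change nothing. Martingale convergence gives the case $k=\infty$.

The point $Y$ is a function of $(h_\infty,X_1)$ and also of $(h_\infty,X_2)$. Given $h_\infty$, it is independent of itself and hence constant. ∎

**Proof of Proposition 3.1.** Let $s_{i,k}(x)$ be the product of $K(\{\varnothing\}\mid h_{j-1},x)$ over the slots $j\le k$ owned by robot $i$. Put $\sigma_{i,k}=\int s_{i,k}\,d\nu_i$. The functions $s_{i,k}$ take values in $[0,1]$ and are nonincreasing in $k$. While robot $i$ has been silent,
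$$\frac{d\nu_{i,k}}{d\nu_i}=\frac{s_{i,k}}{\sigma_{i,k}},\qquad\ell_i(k)\le-\log\sigma_{i,k}.\tag{A.1}$$

In its own slot, a robot that has been silent remains so with conditional probability $\sigma_{i,k}/\sigma_{i,k-1}$. Hence
$$R_k=\frac{\mathbf 1[i\text{ silent through }k]}{\sigma_{i,k}}\tag{A.2}$$
is a nonnegative supermartingale with $R_0=1$.

Stop at the first time at which the robot is still silent and $\sigma_{i,k}<e^{-\varepsilon}$. Let $a$ be the probability that this time is finite, and let $b\le\lambda_i$ be the probability of transmitting before it. Since $R_k\ge1$ during silence, optional stopping and Fatou's lemma give
$$1\ge e^\varepsilon a+(1-a-b).$$
Thus $a+b\le b/(1-e^{-\varepsilon})$. By (A.1), the leakage never exceeds $\varepsilon$ outside these two events.

Finally, during silence we have $1-e^{-\ell_i(k)}\le1-\sigma_{i,k}\le R_k-1$. If $p$ is the probability of transmitting by time $k$, then
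$$\mathbb E[1-e^{-\ell_i(k)}]\le p+\mathbb ER_k-(1-p)\le2p.\qquad∎$$

## Appendix B. Proof of Theorem 3.2

Throughout, $h_k$ denotes the sequence built by Algorithm 1.

**Step 1: exact reproduction.** We prove two claims by induction on $k$. First, $(X,h_k)$ has the same law as under $\Pi$. Second, given $(X,h_k)$, the events "robot $j$ has been silent" are independent with probabilities $z_j$.

Consider a slot of robot $i$, and condition on $(X,h_{k-1})$. The probability that the robot remains silent and the appended message lies in $dm$ is
$$z_i\min\{1,\rho(X_i,m)/z_i\}\,\bar K(dm)=\omega(dm).$$
The complementary status has probability equal to the total mass of $K_{X_i}-\omega$. By step 2 of the algorithm, it contributes exactly that measure.

The message therefore has law $K_{X_i}$. Given the message, the probability of silence is
$$\frac{d\omega}{dK_{X_i}}(m)=\min\{1,z_i/\rho(X_i,m)\},$$
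which is the updated $z_i$. The statuses of the other robots play no part in this step, so conditional independence is preserved.

**Step 2: the probability of silence.** Fix $i$. Let $L_k(x)$ be the product of $\rho(x,m_j)$ over its slots $j\le k$, with $L_0=1$, and let
$$S_k(x)=\min_{0\le j\le k}L_j(x).$$
Let $\mathbb Q$ be the product of $\nu_i$ and the law of the record of $\Pi$.

Under $\mathbb Q$, every message follows its predictive kernel. By Lemma 2.1, the true law given $X_i$ differs only in robot $i$'s slots, where the kernel is $K_{X_i}$. Hence $L_k$ is the density, with respect to $\mathbb Q$, of the absolutely continuous part of the law of $(X_i,h_k)$. In particular, $L_k$ is a nonnegative $\mathbb Q$-supermartingale. Disintegrating over $h_k$ shows that $L_k(\cdot)$ is the density of the absolutely continuous part of $\nu_{i,k}$.

Along a silent run, induction gives $z_i=S_k/L_k$, and the probability of staying silent in slot $k$ is $S_k/S_{k-1}$. By Step 1 and Lemma 2.1, the other messages follow their predictive kernels even given $X_i$ and robot $i$'s status. On the event that robot $i$ is silent, the law of $(X_i,h_k)$ therefore has $\mathbb Q$-density $S_k$. Thus
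$$\mathbb P[i\text{ transmits by time }k]=1-\mathbb E_{\mathbb Q}S_k=\int_0^1\mathbb Q[S_k\le u]\,du.\tag{B.1}$$

**Step 3: parts (i) and (ii).** For $c\ge1$, the process $(c-L_k)_+$ is a $\mathbb Q$-submartingale. Doob's inequality gives
$$\mathbb Q[S_k\le u]\le\frac{\mathbb E_{\mathbb Q}(c-L_k)_+}{c-u},\qquad0\le u<1.\tag{B.2}$$

If $\ell=\ell_i(k)$ is finite, then $\int L_k\,d\nu_i=1$ and $L_k\le e^\ell$. In that case $(1-L_k)_+\le1-e^{-\ell}L_k$, and so
$$\int(1-L_k)_+\,d\nu_i\le1-e^{-\ell}.$$
This bound is trivial for $\ell=\infty$. Taking $c=1$ in (B.2) bounds (B.1) by
$$\int_0^1\min\Big\{1,\frac{\kappa_i}{1-u}\Big\}du=\kappa_i\log\frac e{\kappa_i}.$$

For (ii), take $c=M:=e^\varepsilon$. The integral $\int(M-L_k)_+\,d\nu_i$ equals $M-1$ when $\ell\le\varepsilon$, and it is always at most $M$. Hence (B.1) is at most
$$\int_0^1\min\Big\{1,\frac{M-1+\delta}{M-u}\Big\}du=\Lambda(\varepsilon,\delta).$$
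Letting $k\to\infty$ proves both parts. If the robot owns at most one slot, then $S_k=\min\{1,L_k\}$, and (B.1) is at most $\kappa_i$.

**Step 4: part (iii).** We use the increasing-process argument of Garsia (1973). Put $A_k=1-\int S_k\,d\nu_i$, which is a nondecreasing function of $k$ determined by $h_k$. By (A.1), a silent robot leaks at most $-\log(1-A_k)$ under $\Pi'$.

When $\delta=0$, the process $M-L_j$ is a nonnegative $\mathbb Q$-martingale, and its $\nu_i$-integral is $M-1$ for almost every record. Also,
$$S_{k-1}-S_\infty\le\Big(1-\inf_{j\ge k}L_j\Big)_+.$$
Doob's inequality, conditionally on $h_k$, now gives
$$\mathbb E[A_\infty-A_{k-1}\mid h_k]\le\int_0^1\frac{M-1}{M-u}\,du=\Lambda.$$

Apply this at the first $k$ with $A_k>a$, where $a\ge0$. The function $F(a)=\mathbb E(A_\infty-a)_+$ then satisfies
$$F(a)\le\Lambda\,\mathbb P[A_\infty>a]=-\Lambda F'(a)$$
almost everywhere, with $F(0)\le\Lambda$. Thus $F(a)\le\Lambda e^{-a/\Lambda}$, and
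$$\mathbb P[A_\infty>a+\Lambda]\le F(a)/\Lambda\le e^{-a/\Lambda}.$$
Take $a=\Lambda\log(1/\Lambda)$ and add the probability of transmitting, which is at most $\Lambda$. ∎

## Appendix C. Proof of Theorem 3.3

We first construct the task and a private protocol for it. We then show that any protocol can learn appreciably about only boundedly many histories, and use this to bound its payoff.

### C.1 The task

Let $M=e^\varepsilon$, let $q\ge2$ be a large integer, and put $p_t=(1-1/q)^t$. Let $T$ be the largest integer with $p_T\ge1-1/M$. Then
$$\frac{(M-1)T}q\longrightarrow\Lambda(\varepsilon)\qquad\text{as }q\to\infty.\tag{C.1}$$

Consider the tree whose nodes at depth $t\le T$ are the sequences $(a_1,\dots,a_t)$ with each $a_s\in[q]^N$. Since $\nu_i$ is atomless, we can define independent uniform symbols $b_i(v)\in[q]$ as functions of $X_i$, one for each nonleaf node $v$.

For $v=(a_1,\dots,a_t)$, let $\chi_i(v)$ be the indicator that $a_{s,i}\ne b_i(a_1,\dots,a_{s-1})$ for all $s\le t$. In words, robot $i$ has not yet named its own symbol. For $a\in[q]$, define
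$$g_i(v,a)=\chi_i(v)\big(\mathbf 1[b_i(v)=a]-1/q\big).$$
These functions have three properties.

- They take values in $[-1/q,\,1-1/q]$ and have mean zero.
- Along any path of the tree, at most one term of robot $i$ is positive.
- For $v\ne v'$, the functions $g_i(v,a)$ and $g_i(v',a')$ are orthogonal in $L^2(\nu_i)$. Indeed, if $v'$ is at least as deep as $v$, then $b_i(v')$ is independent of all other symbols in their product.

For a nonroot node $u=(v,\mathbf a)$ with $\mathbf a\in[q]^N$, put $G(u)=\sum_ig_i(v,\mathbf a_i)$. Fix a measurable map from $\mathbb R^n$ onto the leaves. If $u_0,\dots,u_T$ is the path to the leaf assigned to $Y$, define
$$J(X,Y)=\frac1N\sum_{t=1}^TG(u_t).$$
Then $|J|\le T$.

### C.2 A private protocol

Let $c_t=M-(M-1)/p_t$. Then $c_0=1$, $c_t\in[0,1]$, and
$$c_{t-1}=M/q+(1-1/q)c_t.$$

At stage $t$, with current node $v$, each robot announces a symbol. If $\chi_i(v)=1$, it announces $b_i(v)$ with probability $M/(qc_{t-1})$, and each other symbol with probability $c_t/(qc_{t-1})$. If $\chi_i(v)=0$, it announces a uniform symbol. The announcements select the next node. After stage $T$, the robots meet at a fixed point assigned to the leaf reached.

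For a fixed record, the likelihood of robot $i$'s first $t$ announcements is $q^{-t}c_t$ if it has not named its symbol, and $q^{-t}M$ otherwise. The prior average of this likelihood is
$$q^{-t}\big(p_tc_t+(1-p_t)M\big)=q^{-t}.$$
The posterior density is therefore at most $M$, so the protocol is $(\varepsilon,0)$-PML private.

At the start of stage $t$, we have $\chi_i=1$ with probability $p_{t-1}c_{t-1}$. The expected contribution of robot $i$ at that stage is
$$p_{t-1}c_{t-1}\Big(\frac M{qc_{t-1}}-\frac1q\Big)=\frac{M-1}q.$$
Hence $\mathbb EJ=(M-1)T/q$. By (C.1), part (i) holds for large $q$.

### C.3 Few nodes can be examined

Consider any rendezvous protocol. By Lemma 2.1, its leaf is a finite-valued function of $h_\infty$. It is therefore a limit in probability of leaves determined by finite records. Since $J$ is bounded, it suffices to prove a bound, uniform in $\bar k$, for a leaf determined by $h_{\bar k}$.

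Fix $\theta,\beta\in(0,1)$, and use $s_{i,k}$ and $\sigma_{i,k}$ from Appendix A. Call robot $i$ *exposed* at time $k$ if it has transmitted or $\sigma_{i,k}<\theta$. Otherwise call it *hidden*. Exposure is permanent. The maximal inequality for the supermartingale (A.2) gives
$$\mathbb P[i\text{ is ever exposed}]\le\lambda_i+\theta.\tag{C.2}$$

Let $\mathcal G_k$ be generated by $h_k$ and the positions of the robots exposed at time $k$. Given $\mathcal G_k$, the positions are independent, and a hidden robot has posterior density $s_{i,k}/\sigma_{i,k}$.

Say that robot $i$ *marks* a nonleaf node $v$ at time $k$ if it has been silent through $k$ and
$$\max_a\langle g_i(v,a),s_{i,k}\rangle>2\beta.$$
The inner product is that of $L^2(\nu_i)$. There are no marks at time zero, and in each slot only its owner can create new marks.

*Each robot marks at most $2\beta^{-3}$ nodes in total.* To see this, split the times into at most $2/\beta$ classes, in each of which $\sigma_{i,k}$ varies by at most $\beta$. Since $s_{i,k}$ is nonincreasing, within a class we have
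$$\|s_{i,k}-s_{i,k'}\|_1=|\sigma_{i,k}-\sigma_{i,k'}|\le\beta.$$
Any node marked during a class thus has an inner product larger than $\beta$ at the first time of that class. By orthogonality and Bessel's inequality, there are at most $\beta^{-2}$ such nodes.

Call a node *heavy* once at least $\beta N$ distinct robots have marked it. At most $2\beta^{-4}$ nodes ever become heavy.

*Open* a node at the first time $k\le\bar k$ at which it or one of its descendants is heavy. At time $\bar k$, also open all remaining nodes on the output path. The number of nonroot nodes opened is at most
$$H=T(2\beta^{-4}+1),$$
which does not depend on $N$.

Let $\alpha(u)$ be the opening time of $u$, and let $\widehat G_k(u)=\mathbb E[G(u)\mid\mathcal G_k]$. The event $\{\alpha(u)=k\}$ is determined by $h_k$. By conditional independence, $\operatorname{Var}(G(u)\mid\mathcal G_k)\le N$. Summing over the opened nonroot nodes gives
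$$\mathbb E\sum_{u\text{ opened}}\big|G(u)-\widehat G_{\alpha(u)}(u)\big|\le H\sqrt N.\tag{C.3}$$

### C.4 Bounding the payoff

Let $u_t=(u_{t-1},\mathbf a_t)$ run along the output path, and put $\alpha_t=\alpha(u_t)$. Then $\alpha_0\le\dots\le\alpha_T=\bar k$. The node $u_{t-1}$ is not heavy before time $\alpha_{t-1}$. Hence at most $\beta N+1$ robots have marked it by that time.

We bound $\sum_t\widehat G_{\alpha_t}(u_t)$ by dividing the pairs $(i,t)$ into three groups. Write $g=g_i(u_{t-1},\mathbf a_{t,i})$.

*Robot $i$ is exposed at time $\alpha_t$.* Its contribution is the actual value of $g$. At most one such value is positive along the path. The total from this group is at most the number of robots ever exposed.

*Robot $i$ is hidden at time $\alpha_t$ and has marked $u_{t-1}$ by time $\alpha_{t-1}$.* Each contribution is at most one. The total is at most $T(\beta N+1)$.

*Robot $i$ is hidden at time $\alpha_t$ and has not marked $u_{t-1}$ by time $\alpha_{t-1}$.* Since $g\ge-1/q$ and $s_{i,k}$ is nonincreasing,
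$$\langle g,s_{i,\alpha_t}\rangle=\langle g,s_{i,\alpha_{t-1}}\rangle+\langle-g,\,s_{i,\alpha_{t-1}}-s_{i,\alpha_t}\rangle\le2\beta+\frac{\sigma_{i,\alpha_{t-1}}-\sigma_{i,\alpha_t}}q.$$
The contribution is this inner product divided by $\sigma_{i,\alpha_t}\ge\theta$. The decrements of $\sigma_i$ sum to at most one. The total is therefore at most $N(2\beta T+1/q)/\theta$.

Combining the three groups with (C.2) and (C.3) yields
$$\mathbb EJ\le\frac1N\sum_i\lambda_i+\theta+\frac1{q\theta}+\beta T\Big(1+\frac2\theta\Big)+\frac TN+\frac H{\sqrt N}.$$
Choose $\theta$ small, then $q$ large, then $\beta$ small, and finally $N$ large. The additional terms then sum to at most $\eta$. None of these choices depends on the protocol or the priors. ∎

## Appendix D. Proofs of Theorems 3.6 and 3.7

**Proof of Theorem 3.6.** With the cells fixed, Algorithm 2 can be run on any nonempty finite list $\xi$ of positions. Let $y(\xi)$ and $w(\xi)$ be the minimax point and value of this list. The point is unique by strict convexity. Let $U(\xi)$ be the union of the polled sets, and define the closed set
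$$W(\xi)=\{x:\phi(x,y(\xi))\ge w(\xi)\}.$$

**Step 1: correctness.** All functions in the algorithm are finite, convex and coercive. If a family has value $w$, its convex sets $\{f<w\}$ have empty intersection. By Helly's theorem, some $D$ or fewer of them already have empty intersection. Every basis therefore has at most $D$ members.

Each pass through step 3 polls a new cell, so the algorithm terminates. Every unrevealed position lies in an unpolled cell, so the current family always has value at least $w(\xi)$. At termination, a basis consists of revealed positions, which thus have value exactly $w(\xi)$. By uniqueness, their minimax point is $y(\xi)$.

**Step 2: the polled mass.** Suppose that a basis contains cell functions. We claim that the closure of one of its cells meets $W(\xi)$.

Otherwise, each of its cell functions is strictly below $w(\xi)$ at $y(\xi)$, by compactness. Its other functions are at most $w(\xi)$ there. Since its value is at least $w(\xi)$, the point $y(\xi)$ minimizes its maximum, and all its cell functions are inactive at this point. By convexity, deleting them leaves the value unchanged. This contradicts minimality.

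Each pass therefore polls at most $D$ cells, at least one of which lies in the closed $\beta$-neighborhood $W^\beta(\xi)$ of $W(\xi)$. No cell is polled twice, and all cells have equal mass. Hence
$$\bar\nu(U(\xi))\le\beta+D\,\bar\nu(W^\beta(\xi)).\tag{D.1}$$
As $\beta\downarrow0$, the right-hand side decreases to $D\,\bar\nu(W(\xi))$. Below, $o(1)$ refers to this limit with $N$ fixed.

**Step 3: essential robots.** Call robot $i$ *essential* if $w(X_{-i})<w(X)$, and let $\pi_i$ be the probability of this event. An essential robot belongs to every basis of $\{\phi(X_j,\cdot)\}_j$, so $\sum_i\pi_i\le D$.

If $X_i\notin W(X_{-i})$, adding robot $i$ changes neither the minimax point nor the value. If $\phi(X_i,y(X_{-i}))>w(X_{-i})$, uniqueness makes robot $i$ essential. Equality has probability zero. Thus
$$\mathbb E\,\nu_i(W(X_{-i}))=\pi_i,\qquad\mathbb E\,\nu_i(W(X))\le2\pi_i.\tag{D.2}$$
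The second bound holds because $W(X)=W(X_{-i})$ outside an event of probability $\pi_i$.

The runs on $X$ and $X_{-i}$ coincide until the set containing $X_i$ is polled. Consequently,
$$\lambda_i=\mathbb E\,\nu_i(U(X_{-i})).\tag{D.3}$$
For identical priors, (D.1)–(D.3) give $\lambda_i\le D\pi_i+o(1)\le D^2/N+o(1)$. This proves (ii).

**Step 4: unequal priors.** Condition on $X_{-i}$. Let $r_1,r_2,\dots$ be the $\nu_i$-masses of the sets polled in the run on $X_{-i}$, in order, and let $r$ be their sum. If $X_i$ lies in the $j$th set, then $U(X)$ contains the first $j$ sets. If it lies in none of them, then $U(X)$ contains them all. Therefore
$$\mathbb E[\nu_i(U(X))\mid X_{-i}]\ge\sum_jr_j(r_1+\dots+r_j)+(1-r)r\ge\frac{r^2}2+(1-r)r\ge\frac r2.$$
Together with (D.1)–(D.3), this gives
$$\sum_i\lambda_i\le2N\,\mathbb E\,\bar\nu(U(X))\le2D\sum_i\mathbb E\,\nu_i(W(X))+o(1)\le4D^2+o(1).$$
This proves (i).

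**Step 5: privacy.** Let $\nu$ be the common prior, and put $v=b_N/(D+1)$. Some subset $I$ of at most $D$ robots other than $i$ has the same minimax point and value as $X_{-i}$. Almost surely, the remaining robots in $X_{-i}$ lie outside $W(X_I)$. A union bound over the at most $N^D$ choices of $I$ gives
$$\mathbb P[\nu(W(X_{-i}))\ge v]\le N^D(1-v)^{N-1-D}\le N^{-2}.$$
By (D.1), we have $\nu(U(X_{-i}))\le b_N$ except with probability $N^{-2}+o(1)$.

If robot $i$ never transmits, its posterior at every time is its prior restricted to the complement of a subset of $U(X_{-i})$. Its leakage is then at most $-\log(1-\nu(U(X_{-i})))$. The total failure probability is at most
$$D^2/N+N^{-2}+o(1),$$
which is below $(D^2+1)/N$ for small $\beta$. ∎

**Proof of Theorem 3.7.** Let $E_i$ be the event that robot $i$ is farthest from $Y^*$, allowing ties. At least two robots are farthest, since otherwise a small move toward the unique farthest robot would reduce the radius. Hence $\sum_i\mathbb P(E_i)\ge2$, and on $E_i$ we have $|X_i-Y^*|=|X_j-Y^*|$ for some $j\ne i$.

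Given $h_\infty$, the point $Y^*$ is constant and the positions are independent, by Lemma 2.1. If $\nu_{i,\infty}$ has a density, such a tie has conditional probability zero. Thus, almost surely on $E_i$, the posterior $\nu_{i,\infty}$ has no density.

Under $(\varepsilon_i,\delta_i)$-PML privacy, with probability at least $1-\delta_i$ the inequality $\nu_{i,k}\le e^{\varepsilon_i}\nu_i$ holds for infinitely many $k$. Martingale convergence on a countable generating algebra then gives $\nu_{i,\infty}\le e^{\varepsilon_i}\nu_i$. Therefore $\delta_i\ge\mathbb P(E_i)$.

Applying this to the guarantee of Proposition 3.1, and letting $\varepsilon\to\infty$, gives $\lambda_i\ge\mathbb P(E_i)$. Summing over $i$ proves both bounds. ∎

## References

Barak, B., Braverman, M., Chen, X., and Rao, A. (2010). How to compress interactive communication. *Proc. STOC*.

Bassily, R. and Smith, A. (2015). Local, private, efficient protocols for succinct histograms. *Proc. STOC*.

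Beiglböck, M. and Zona, M. (2025). Pinsker's inequality for adapted total variation. arXiv:2506.22106.

Blum, M. and Impagliazzo, R. (1987). Generic oracles and oracle classes. *Proc. FOCS*.

Calafiore, G.C. and Campi, M.C. (2006). The scenario approach to robust control design. *IEEE Trans. Automatic Control*, 51.

Clarkson, K.L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42.

Feldman, V. and Talwar, K. (2021). Lossless compression of efficient private local randomizers. *Proc. ICML*.

Garsia, A.M. (1973). *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25.

Grosse, L., Saeidian, S., and Oechtering, T.J. (2023). Extremal mechanisms for pointwise maximal leakage. arXiv:2310.07381.

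Kol, G., Oshman, R., and Sadeh, D. (2017). Interactive compression for multi-party protocol. *Proc. DISC*.

Liu, L., Kawano, Y., and Cao, M. (2025a). A randomized scheduling framework for privacy-preserving multi-robot rendezvous given prior information. arXiv:2512.05053.

Liu, L., Kawano, Y., and Cao, M. (2025b). Privacy protection under the exposure of systems' prior information. arXiv:2511.10771.

Milgrom, P. and Segal, I. (2020). Clock auctions and radio spectrum reallocation. *J. Political Economy*, 128.

Mo, Y. and Murray, R.M. (2017). Privacy preserving average consensus. *IEEE Trans. Automatic Control*, 62.

Notarstefano, G. and Bullo, F. (2011). Distributed abstract optimization via constraints consensus: Theory and applications. *IEEE Trans. Automatic Control*, 56.

Nozari, E., Tallapragada, P., and Cortés, J. (2017). Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. *Automatica*, 81.

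Saeidian, S., Cervia, G., Oechtering, T.J., and Skoglund, M. (2023). Pointwise maximal leakage. *IEEE Trans. Information Theory*, 69.

Sun, Z., Mendlovic, U., Leviathan, Y., Aharoni, A., Ro, J.H., Beirami, A., and Suresh, A.T. (2025). Block verification accelerates speculative decoding. *Proc. ICLR*. arXiv:2403.10444.

Yu, W., Gundersen, J.S., Heusdens, R., and Li, Q. (2026). When is distributed nonlinear aggregation private? Optimality and information-theoretical bounds. arXiv:2601.13001.
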